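\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{prop}[definition]{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dis}{\operatorname{dis}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\dec}[1]{\langle #1\rangle}

\title{Arrow-Type Impossibility for Modal Judgments\\ with Locality in Place of Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arrow-type theorems in judgment aggregation usually assume independence: the verdict on a proposition depends only on the votes on that proposition. A common remedy is to let each verdict consult related propositions as well. We show that, for modal judgments, this remedy can fail even when a constant fraction of the agenda counts as related.
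We construct a fixed finite set of formulas of modal depth one and place them at every world of an $L\times L$ torus, where $L\ge7$ is odd. On this agenda, every rule that respects fully unanimous profiles, and bases each verdict on the judgments within distance $(L-6)/36$, is a dictatorship.
For infinitely many $r$, a version with one variable, one modal operator and modal depth $O(\sqrt r)$ on the cycle of length $r$ forces dictatorship although each verdict may consult roughly the nearest twentieth of the agenda.
Both impossibilities disappear when the underlying facts are added to the agenda.
We also determine which cyclic frames support the phenomenon. For a class of cyclic frames with a fixed number of operators, one finite set of formulas can force dictatorship at arbitrarily large radii if and only if the class has unbounded treewidth.
\end{abstract}

\section{Introduction}

How much must a group give up in order to avoid a dictator?
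In judgment aggregation, individuals submit consistent judgments on connected propositions, and a rule must return a consistent collective judgment \cite{ListPettit}.
The agendas on which unanimity and independence force dictatorship are well understood \cite{DietrichList, DokowHolzman}.
Of the two axioms, independence is the one most often questioned \cite{Mongin, Dietrich, Lang, DietrichList26}: it forbids a verdict to use the votes on any other proposition, however closely related.

Nagai and Ono \cite{NagaiOno} recently asked what happens when the agenda contains modal judgments and no bare facts.
They derived dictatorship from the geometry of certain cyclic Kripke frames, assuming unanimity and a neutrality axiom that implies independence.
They then showed how to escape by dropping independence.
The escape is cheap. In their forward-chaining rule, the verdict on a proposition consults only the propositions whose sets of worlds overlap with its own.

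This leaves two questions.
The first is whether such an escape always exists. If each proposition concerns a few neighbouring worlds, one expects that looking a little further than those worlds should be enough.
The second is whether excluding facts can \emph{cause} an impossibility. The result of \cite{NagaiOno} shows that impossibility survives their exclusion, but the doctrinal paradox \cite{Kornhauser} shows that trouble arises with facts too.

The two questions are linked.
When the facts are on the agenda, the group can vote on each fact and evaluate every other proposition in the resulting model. This premise-based rule looks no further than the modal depth, and it treats all individuals equally.
Our main result is that, without the facts, there may be nothing short of a dictator.
We construct an agenda of modal depth one on which verdicts may look across a constant fraction of the frame, and yet only dictatorships are possible.
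The only further axiom is that a judgment set submitted by everyone is adopted.

The mechanism differs from the usual propagation of decisive coalitions along minimally inconsistent sets.
In our agenda the judgments jointly determine certain hidden keys, but the judgments in any small region reveal nothing about any one key. Consistency is a system of checksums involving these keys.
Hence every local edit of a judgment set breaks consistency for some choice of the distant judgments.
The main work is to turn this into a statement about arbitrary rules and arbitrarily many individuals, all of whose judgment sets must be kept consistent at once.

The closest earlier results weaken independence in other ways.
Mongin \cite{Mongin} and Dietrich and Mongin \cite{DietrichMongin} keep it on a set of premises.
Dietrich \cite{Dietrich} introduced independence relative to a relevance relation, of which our locality axiom is an instance.
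Their impossibility theorems use unanimity on single propositions. We assume neither independence nor unanimity on any single proposition. Appendix~\ref{app:related} gives further comparisons.

\medskip
\noindent\textbf{Our contributions.}
\begin{enumerate}
\item \textbf{Dictatorship from locality.}
We construct agendas on tori with an odd side on which weak unanimity and locality force dictatorship, for every number of individuals. On square tori, the permitted radius is a constant fraction of the diameter. The same holds on an infinite family of simple cycles, with one variable, one operator and growing modal depth. (Theorems~\ref{th:criterion} and~\ref{th:main})

\item \textbf{An impossibility caused by the absence of facts.}
No small set of judgments in these agendas entails a fact or its negation. Adding the facts yields an anonymous, weakly unanimous rule whose radius is the modal depth. (Propositions~\ref{prop:hidden} and~\ref{prop:premise})

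\item \textbf{An exact geometric criterion.}
A class of cyclic frames with a fixed number of operators supports this impossibility at all radii, with one finite set of formulas, exactly when its treewidth is unbounded. (Theorem~\ref{th:dichotomy})

\item \textbf{Local non-dictatorial aggregation.}
On arbitrary frames of bounded degree and bounded treewidth, every agenda built from a fixed finite set of formulas has a unanimous non-dictatorial rule of bounded radius. (Theorem~\ref{th:escape})
\end{enumerate}

Our agendas are constructed for this purpose and, unlike those of \cite{NagaiOno}, use binary Boolean connectives. The results thus describe what frame geometry can force. They do not say that every modal agenda behaves this way.

\section{Preliminaries}\label{sec:pre}
Subsection~\ref{subsec:modal} fixes the language and the frames. Subsection~\ref{subsec:ja} states the axioms.

\subsection{Modal logic}\label{subsec:modal}

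\paragraph{Language and semantics.}
Formulas are built from finitely many variables by Boolean connectives and operators $\Box_1,\dots,\Box_m$. They are interpreted as usual on finite Kripke frames $(W,R_1,\dots,R_m)$ \cite{Blackburn}.
A \emph{proposition} is a labelled formula $w:\Phi$, which says that $\Phi$ holds at $w$. It is \emph{located} at $w$.
A \emph{fact} is a proposition $w:p$ with $p$ a variable, so a valuation is an assignment of truth values to the facts.
Following \cite{NagaiOno}, we are interested in \emph{genuinely modal} formulas, in which every occurrence of a variable is in the scope of an operator.

The graph of a frame joins distinct worlds that are related, in either direction, by some $R_l$. Distance, degree and treewidth refer to this graph.
If $\Phi$ has modal depth $d$, then $w:\Phi$ depends only on the facts within distance $d$ of $w$.

\paragraph{Frame classes.}
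We use two kinds of frames.
\begin{enumerate}
\item A \emph{cyclic frame} has $W=\Z/r\Z$ and $R_l=\{(w,w+a_l)\mid w\in W\}$, where the \emph{steps} $a_1,\dots,a_m$ generate $W$. This is Frame~2 of \cite{NagaiOno} with a separate operator for each step. The case $m=1$, $a_1=1$ is the \emph{simple cycle}.
\item The \emph{$L\times M$ torus} has $W=\Z/L\Z\times\Z/M\Z$, with steps $a=(1,0)$ for $\Box_1$ and $b=(0,1)$ for $\Box_2$. Its \emph{rows} are the sets $\Z/L\Z\times\{k\}$ and its \emph{columns} are the sets $\{j\}\times\Z/M\Z$. It is a cyclic frame when $L$ and $M$ are coprime.
\end{enumerate}
On these frames, $w:\Phi$ is equivalent to a proposition at the world $0$, obtained by prefixing boxes to $\Phi$. Labels serve only to record which part of the frame a proposition is about.

\subsection{Judgment aggregation}\label{subsec:ja}

\paragraph{Agendas and rules.}
Let $N=\{1,\dots,n\}$, with $n\ge2$, be the set of individuals.
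An \emph{agenda} $\Gamma$ is a finite nonempty set of propositions, each true under some valuation and false under another. Negations are left implicit.
It is a \emph{$\Sigma$-agenda} if $\Phi\in\Sigma$ for all $w:\Phi\in\Gamma$.
A \emph{rational judgment set} is an assignment of truth values to $\Gamma$ induced by a valuation, and $\J$ is the set of these.
A \emph{profile} is an element $f\in\J^N$, and a \emph{rule} is a map $F:\J^N\to\J$.

\paragraph{Axioms.}
A \emph{relevance system} assigns to each world $w$ a set $U(w)\subseteq W$, such that $w\in U(w)$, and $v\in U(w)$ implies $w\in U(v)$.
We write $U(S)=\bigcup_{w\in S}U(w)$, and $U^2$, $U^3$ for the iterates.
\begin{description}[leftmargin=2em, labelindent=1em]
\item[Weak Unanimity.] $F(J,\dots,J)=J$ for every $J\in\J$.
\item[Unanimity.] Whenever all individuals give a proposition the same truth value, so does $F$.
\item[$U$-Locality.] For every $w$, the verdicts of $F$ on the propositions located at $w$ depend only on the individual judgments on the propositions located in $U(w)$.
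\item[Dictatorship.] Some $i_0\in N$ satisfies $F(f)=f(i_0)$ for every profile $f$.
\end{description}
A rule \emph{has radius $\rho$} if it is $U$-local when $U(w)$ is the ball of radius $\rho$ around $w$.
Unanimity implies Weak Unanimity, and every independent rule has radius $0$.
A local rule may use a different function at each world. It need not be monotone or neutral.

\section{A framework for impossibility}\label{sec:framework}
We first define the agenda and reduce its consistency to a system of checksums. We then give a condition on relevance systems that forces dictatorship.
Throughout this section, the frame is the $L\times M$ torus with $L\ge3$ odd and $M\ge2$.

\subsection{Semantic reduction to keyed checksums}

Let $T=(\Z/2\Z)^3$ and $K=\Z/q\Z$, where $q=2^{113}-1$. Let $H=\{2^0,2^1,\dots,2^{111}\}\subseteq K$.
We define a permutation $\pi_y$ of $T$ for each $y\in K$. Each of the $28$ transpositions of $T$ is assigned to exactly four elements of $H$, and $\pi_y=\id$ for $y\notin H$. Note that $\pi_y^{-1}=\pi_y$.

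\begin{lemma}\label{lem:keys}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $e_0,\dots,e_k\in K$ be distinct, with $0\le k\le3$, and let $\theta$ be a transposition or the identity. Then some $y\in K$ satisfies $\pi_{y+e_0}=\theta$ and $\pi_{y+e_l}=\id$ for $1\le l\le k$.
\item Let $(e_1,t_1),\dots,(e_k,t_k)\in K\times T$ be distinct, with $1\le k\le4$. Then the function $y\mapsto\sum_l\pi_{y+e_l}(t_l)$ is not constant.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\theta=\id$, at most $4|H|<q$ values of $y$ are excluded.
Let $\theta$ be a transposition. The integers $2^j-2^{j'}$, for distinct $j,j'\in\{0,\dots,111\}$, are pairwise distinct and have absolute value below $2^{111}$. They are therefore distinct modulo $q$.
So for each $l\ge1$, at most one $y$ has both $y+e_0\in H$ and $y+e_l\in H$.
Of the four $y$ with $\pi_{y+e_0}=\theta$, at least one remains.

(b) By (a) with $\theta=\id$, the function takes the value $\sum_l t_l$.
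The elements $t_l$ with $e_l=e_1$ are distinct. Choose $\tau\in T$ different from all of them, and let $\theta$ exchange $t_1$ and $\tau$.
By (a), some $y$ has $\pi_{y+e_1}=\theta$, and $\pi_{y+e_l}=\id$ whenever $e_l\ne e_1$. At this $y$ the value is $\sum_l t_l+t_1+\tau\neq\sum_l t_l$.
\end{proof}

We use variables $p_1,\dots,p_{116}$. Given a valuation, read the first $113$ facts at $w$ as a binary number, and let $y_w\in K$ be its residue. Read the last three as an element $\sigma_w\in T$. Put
\begin{equation}\label{eq:def}
s_w=y_w+y_{w+a}\in K,\qquad t_w=\pi_{y_w}(\sigma_w+\sigma_{w+b})\in T .
\end{equation}
Write $(s_w,t_w)$ with $116$ bits, using the least nonnegative representative of $s_w$.
The $\beta$th bit is the truth value at $w$ of a Boolean combination $\Phi_\beta$ of the formulas $p_\gamma$, $\Box_1p_\gamma$ and $\Box_2p_\gamma$. The formula $\Phi_\beta$ does not depend on $w$, $L$ or $M$.

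\begin{definition}
$\Gamma_{L,M}=\{w:\Phi_\beta\mid w\in W,\ 1\le\beta\le116\}$.
\end{definition}

Seen from the world $0$, this is the genuinely modal agenda $\{\Box_1^{j}\Box_2^{k}\Phi_\beta\mid j,k\ge1,\ 1\le\beta\le116\}$.

A \emph{ballot} is an arbitrary array $x=(s_w,t_w)_{w\in W}\in(K\times T)^W$.
Since $L$ and $q$ are odd, the equations $s_w=y_w+y_{w+a}$ have exactly one solution, namely
\begin{equation}\label{eq:key}
y_w(x)=\frac12\sum_{l=0}^{L-1}(-1)^l s_{w+la}.
\end{equation}
We call $y_w(x)$ the \emph{key} of $x$ at $w$. The \emph{checksum} of a column $c$ is
\[
Q_c(x)=\sum_{w\in c}\pi_{y_w(x)}(t_w).
\]
A ballot is \emph{valid} if all its checksums vanish.

\begin{prop}\label{prop:reduction}
The rational judgment sets on $\Gamma_{L,M}$ are exactly the binary encodings of the valid ballots.
\end{prop}

\begin{proof}
If $x$ comes from a valuation, then its keys are the $y_w$, and $Q_c(x)=\sum_{w\in c}(\sigma_w+\sigma_{w+b})=0$.
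Conversely, let $x$ be valid and put $y_w=y_w(x)$. In each column, choose $\sigma$ arbitrarily at one world and continue by $\sigma_{w+b}=\sigma_w+\pi_{y_w}(t_w)$. The recursion closes up because the checksum vanishes, and then \eqref{eq:def} holds.
\end{proof}

In particular, a complete judgment set can be checked for consistency in linear time.
We will use two operations on ballots.
\begin{description}[leftmargin=2em, labelindent=1em]
\item[Rekeying.] By \eqref{eq:key}, adding $\delta$ to $s_z$ adds $\pm\delta/2$ to the key at each $w$ in the row of $z$. The sign depends only on the columns of $z$ and $w$. Keys in other rows do not change. Thus one $s$-entry suffices to give any one key in its row any value.
\item[Repair.] If $z$ lies in the column $c$, exactly one value of $t_z$ makes $Q_c=0$. Changing $t_z$ affects no key and no other checksum.
\end{description}
These operations show that the agenda is free of facts in a semantic sense too.

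\begin{prop}\label{prop:hidden}
Let $E\subseteq W$ contain no whole row and no whole column. For every ballot $x$, every world $w$ and every assignment to the facts at $w$, some valuation extends this assignment and induces $x$ on $E$.
\end{prop}

\begin{proof}
Rekey outside $E$ to obtain the prescribed key at $w$, and repair every column outside $E$. Now apply the proof of Proposition~\ref{prop:reduction}, starting the column of $w$ with the prescribed $\sigma_w$.
\end{proof}

Taking $E$ to be one world, we see that each $w:\Phi_\beta$ can be both true and false. So $\Gamma_{L,M}$ is an agenda.

\subsection{A relevance-based criterion for dictatorship}

\begin{definition}
A relevance system $U$ on the torus is \emph{thin} if every set $U^3(w)$ contains at most one sixth of the worlds of each row and of each column.
\end{definition}

\begin{theorem}\label{th:criterion}
Let $L$ be odd and let $U$ be a thin relevance system on the $L\times M$ torus. For every $n\ge2$, a rule on $\Gamma_{L,M}$ that satisfies Weak Unanimity and $U$-Locality is dictatorial.
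\end{theorem}

The proof is in Appendix~\ref{app:criterion}. The following example shows its starting point.

\begin{example}
Suppose a rule follows individual $1$, except that on seeing a certain pattern of dissent it changes the $t$-entries at two nearby worlds of one column. This keeps the ballot valid only if the effects on the checksum cancel. By Lemma~\ref{lem:keys}(b), the effect at the first world varies with its key. That key can be changed by a distant $s$-entry, which the rule does not see there and which leaves the second key alone. So the rule sometimes returns an invalid ballot.
\end{example}

For a general rule there is an additional difficulty. The dissenters must also submit valid ballots. Repairing their ballots creates new disagreements, which the rule might use to cancel its earlier edit.
We first determine what the rule does when a single $t$-entry is disputed. We then argue by induction, placing the repairs so that each verdict sees a simpler disagreement than the original one.

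\section{Impossibility frames for local aggregation}\label{sec:frames}

We now apply the criterion. In the first and third statements below, the radius is optimal up to a constant factor for square tori and for cycles. Indeed, once the radius reaches the diameter, one may use plurality voting over whole judgment sets with a fixed tie-breaking order.

\begin{theorem}\label{th:main}
Let $L$ be odd and $n\ge2$.
\begin{enumerate}
\item If $36\rho+6\le\min(L,M)$, then every weakly unanimous rule of radius $\rho$ on $\Gamma_{L,M}$ is dictatorial.
\item Let $F$ be a weakly unanimous rule on $\Gamma_{L,L}$. Suppose that each verdict is computed from the judgments on a fixed set of at most $k$ propositions, and that each proposition lies in at most $k$ of these sets. If $6(232k+1)^3\le L$, then $F$ is dictatorial.
\item Let $L\ge61$ and $r=116L(L+1)$. The simple cycle of length $r$ carries an agenda of $r$ propositions on which every weakly unanimous rule of radius $r/40$ is dictatorial. Each formula in it is a Boolean combination of at most $348$ formulas $\Box^jp$, with $1\le j\le116(L+2)$ and a single variable $p$.
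\end{enumerate}
\end{theorem}

\begin{proof}
In each case we exhibit a thin relevance system and apply Theorem~\ref{th:criterion}.

1. A ball of radius $3\rho$ meets each row and each column in at most $6\rho+1$ worlds.

2. Put $v\in U(w)$ if $v=w$, or if a verdict at one of $v,w$ consults a proposition at the other. Then $|U(w)|\le232k+1$, so $|U^3(w)|\le L/6$.

3. Identify the $L\times(L+1)$ torus with $\Z/L(L+1)\Z$ by $a\mapsto L+1$ and $b\mapsto L$.
Represent the fact $w:p_\beta$ by the fact $116w+\beta:p$ of the cycle. This is a bijection between facts.
Place the propositions of $w$ at the world $116w$, and replace $p_\beta$, $\Box_1p_\beta$, $\Box_2p_\beta$ by
\[
\Box^{\beta}p,\qquad \Box^{116(L+1)+\beta}p,\qquad \Box^{116L+\beta}p .
\]
The rational judgment sets are unchanged.
A rule of radius $r/40$ is $U$-local, where $U(w)$ consists of the residues within cyclic distance $L(L+1)/40$ of $w$.
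So $U^3(w)$ is an arc whose ends are at most $3L(L+1)/20$ apart.
Rows are progressions with difference $L+1$, and columns are progressions with difference $L$.
Hence the arc contains at most $3L/20+1\le L/6$ worlds of a row, and at most $3(L+1)/20+1\le(L+1)/6$ worlds of a column.
\end{proof}

The second statement lets the designer choose the relevant propositions with no regard to geometry, up to order $|\Gamma_{L,L}|^{1/6}$ of them. The bound on how often a proposition is consulted cannot be dropped. For instance, one can follow individual $1$ when she accepts a fixed proposition, and individual $2$ otherwise.

In the third statement the modal depth is $O(\sqrt r)$. The next theorem shows that some growth in depth is unavoidable on simple cycles, and it identifies the cyclic frames on which none is needed.

\begin{definition}
A class of frames is an \emph{impossibility class} if there is a finite set $\Sigma$ of formulas with the following property. For every $\rho$, some frame in the class carries a $\Sigma$-agenda on which, for all $n\ge2$, every weakly unanimous rule of radius $\rho$ is dictatorial.
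\end{definition}

\begin{theorem}\label{th:dichotomy}
Fix $m$. A class of cyclic frames with $m$ operators is an impossibility class if and only if its treewidth is unbounded. In that case, $\Sigma$ can be chosen to consist of genuinely modal formulas in one variable.
\end{theorem}

We need one geometric lemma, proved in Appendix~\ref{app:omitted}.

\begin{lemma}\label{lem:grid}
For all $m$ and $g$ there is $h$ such that every cyclic frame with $m$ operators and treewidth above $h$ has two steps $a,b$ for which the worlds $ja+kb$, $0\le j,k<g$, are pairwise distinct.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:dichotomy}]
Cyclic frames with $m$ operators have degree at most $2m$. So a class of bounded treewidth is not an impossibility class, by Theorem~\ref{th:escape} below.

Suppose the treewidth is unbounded, and fix an integer $\rho\ge0$. Choose an odd $L\ge6(6\rho+1)^m$. Take a frame in the class with steps $a,b$ as in Lemma~\ref{lem:grid}, for $g=116(L+3)$. Write $\Box_a,\Box_b$ for their operators.

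We fold the $L\times L$ torus into this frame. Let $\pos(j)\in\{0,\dots,L-1\}$ be the position of $j\in\Z/L\Z$ in the list $0,1,-1,2,-2,\dots$, so that $|\pos(j+1)-\pos(j)|\le2$. Put
\[
\lambda(j,k)=116\pos(j)\,a+\pos(k)\,b .
\]
Represent the fact $w:p_\beta$ of the torus by the fact $\lambda(w)+(232+\beta)a+2b:p$. By the choice of $g$, the map $\lambda$ is injective and distinct facts have distinct representatives.

Each proposition $w:\Phi_\beta$ now translates into a proposition located at $\lambda(w)$. Its formula is a Boolean combination of the $\Box_a^{j}\Box_b^{k}p$ with $1\le j\le580$ and $0\le k\le4$.
Let $\Sigma$ contain one formula for each Boolean function of these, for each pair of operators. This finite set does not depend on $\rho$.

The translated agenda has the same rational judgment sets as $\Gamma_{L,L}$. A rule of radius $\rho$ on it is $U$-local on $\Gamma_{L,L}$, where $v\in U(w)$ means that $\lambda(v)$ and $\lambda(w)$ are within distance $\rho$.
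A ball of radius $3\rho$ in the cyclic frame has at most $(6\rho+1)^m\le L/6$ worlds. So $U$ is thin, and Theorem~\ref{th:criterion} applies.
\end{proof}

\section{Local non-dictatorial aggregation}\label{sec:escape}
Our impossibility with fixed formulas has two ingredients: the facts are absent, and the frames have large treewidth. This section shows that both are needed.

\subsection{Aggregation when the facts are on the agenda}

The following observation is the familiar premise-based procedure \cite{Kornhauser, DietrichMongin}.

\begin{prop}\label{prop:premise}
Suppose an agenda contains all facts and its formulas have modal depth at most $d$. Then it has a weakly unanimous, non-dictatorial rule of radius $d$ that is invariant under permutations of the individuals.
\end{prop}

\begin{proof}
Accept a fact if a strict majority accepts it, and evaluate the agenda under the resulting valuation. This rule has radius $d$, is weakly unanimous and is symmetric. A symmetric rule is not dictatorial, since $n\ge2$ and $|\J|\ge2$.
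\end{proof}

Thus enlarging $\Gamma_{L,L}$ by the facts lowers the radius needed to avoid a dictator, under Weak Unanimity, from order $L$ to at most $1$.

\subsection{Aggregation on frames of bounded treewidth}

Here the accessibility relations are arbitrary, and facts may be present or absent.

\begin{theorem}\label{th:escape}
For every finite set $\Sigma$ of formulas and all $\Delta$ and $h$, there is $\rho$ with the following property. Every $\Sigma$-agenda on a frame of degree at most $\Delta$ and treewidth at most $h$ has, for every $n\ge2$, a non-dictatorial rule of radius $\rho$ that satisfies Unanimity.
\end{theorem}

The idea is to find two local patterns that the rest of the agenda cannot tell apart. We use a standard kind of separator lemma, proved in Appendix~\ref{app:omitted}.

\begin{lemma}\label{lem:sep}
Let $G$ have degree at most $D$ and a tree decomposition with bags of size at most $\kappa$. If some component of $G$ has at least $\mu\ge1$ vertices, then there is a connected set $S$ with $\mu\le|S|\le\kappa(1+D\mu)$ that has at most $\kappa$ neighbours outside $S$.
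\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:escape}]
Let $d$ bound the modal depth in $\Sigma$, and consider only the variables occurring in $\Sigma$.
The \emph{support} of a proposition located at $w$ is the set of facts within distance $d$ of $w$.
Let $G$ be the graph on the agenda that joins propositions with intersecting supports.

There are positive integers $C,D,\kappa$, depending only on $\Sigma,\Delta,h$, such that supports have at most $C$ facts, $G$ has degree at most $D$, and $G$ has a tree decomposition with bags of size at most $\kappa$.
For the last claim, take an optimal tree decomposition of the frame, and replace each bag by the propositions located within distance $d$ of it. The result is a tree decomposition because balls are connected.

Let $\mu=(D+1)(2^{\kappa C}+1)$. Take $S$ from Lemma~\ref{lem:sep} if that lemma applies. Otherwise let $S$ be any component of $G$. In both cases $S$ is connected and $|S|\le\kappa(1+D\mu)$.
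Let $Z$ be the union of the supports of the neighbours of $S$ outside $S$. Then $|Z|\le\kappa C$.
A \emph{pattern} is the restriction to $S$ of a rational judgment set. Its \emph{type} is the set of assignments to $Z$ that extend to a valuation inducing it.

There are two distinct patterns $\xi,\xi'$ of the same type.
If $S$ is a component, then $Z$ is empty and any two patterns will do.
Otherwise $|S|\ge\mu$, so $S$ contains $2^{\kappa C}+1$ propositions with pairwise disjoint supports. Their truth values can be chosen independently. So the number of patterns exceeds $2^{2^{\kappa C}}$, which bounds the number of types.

Replacing $\xi$ by $\xi'$ in a rational judgment set preserves rationality.
Indeed, let the valuation $V$ induce that set, and choose a valuation $V'$ that induces $\xi'$ and agrees with $V$ on $Z$. Use $V'$ on the supports of the members of $S$, and $V$ elsewhere. This induces $\xi'$ on $S$ and changes no fact in the support of any other proposition.

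Let $F(f)=f(1)$, except that $\xi$ is replaced by $\xi'$ when individual $1$ has pattern $\xi$ and individual $2$ has pattern $\xi'$.
Each verdict agrees with individual $1$ or individual $2$, so Unanimity holds. Since $S$ is connected, $F$ has radius $2d\kappa(1+D\mu)$.
Individual $1$ is overruled when the patterns are $(\xi,\xi',\dots,\xi')$, and all others are overruled when they are $(\xi',\xi,\dots,\xi)$.
\end{proof}

This rule overrules individual $1$ only rarely. It marks the boundary of dictatorship and is not proposed as a fair procedure.

\section{Concluding Remarks}
Giving up independence need not be enough to escape dictatorship, even when each proposition concerns only three neighbouring worlds. On $\Gamma_{L,L}$, a weakly unanimous non-dictatorial rule must have radius proportional to the diameter of the frame. The cause is the absence of facts from the agenda. Among cyclic frames with a fixed number of operators, unbounded treewidth is exactly what allows a fixed set of formulas to defeat every radius.

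Two questions remain open. The first is whether the exponent $1/6$ for non-geometric relevance can be raised to $1$ on other frames of bounded degree. The second is whether Theorem~\ref{th:dichotomy} extends to the Cayley frames of arbitrary finite groups. Theorem~\ref{th:escape} already gives one direction.

\appendix
\section*{Appendices}
Appendix~\ref{app:related} discusses earlier work. Appendix~\ref{app:criterion} proves Theorem~\ref{th:criterion}, and Appendix~\ref{app:omitted} proves the two geometric lemmas.

\section{Additional background and related work}\label{app:related}

\paragraph{Impossibility under independence.}
List and Pettit \cite{ListPettit} gave the first axiomatic impossibility theorem for judgment sets. Dietrich and List \cite{DietrichList} and Dokow and Holzman \cite{DokowHolzman} gave agenda conditions for dictatorship that cover Arrow's theorem for strict preferences \cite{Arrow}. Nagai and Ono \cite{NagaiOno} showed how frame geometry produces conditions of this kind. We take from them the restriction to modal judgments, the use of a fixed cyclic frame, and the question of which frames force dictatorship.

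\paragraph{Weaker forms of independence.}
Mongin \cite{Mongin} requires independence only on propositional variables, and Dietrich and Mongin \cite{DietrichMongin} require it only on premises. Their conflicts arise from unanimity on the remaining propositions. Under Weak Unanimity, premise-based voting on the facts is admissible, as Proposition~\ref{prop:premise} records.
Dietrich \cite{Dietrich} lets each verdict depend on the propositions relevant to it, and proves impossibility theorems under conditions that link relevance to entailment. Our condition on relevance is only a size bound, although it applies to one particular family of agendas.
Lang, Slavkovik and Vesic \cite{Lang} propose agenda separability, a different weakening that several standard rules satisfy.

\paragraph{Sources of the techniques.}
Using a hidden key to detect a fixed alteration is the idea behind algebraic manipulation detection codes \cite{Cramer}. Tampering by functions of small locality is studied for non-malleable codes \cite{Ball}. Our setting differs in that the encoding is itself local and the rule receives many codewords.
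Deriving additivity of an aggregator from a linear constraint, as in Step~3 below, follows Rubinstein and Fishburn \cite{Rubinstein}.
The exchange in Theorem~\ref{th:escape} is a Myhill--Nerode argument \cite{Nerode}.
Treewidth has been used in judgment aggregation to obtain tractable outcome determination \cite{deHaan}.
Gluing configurations by local maps on infinite groups is studied by Poirier and Salo \cite{Poirier}.
Our proofs do not rely on results from these papers.

\section{Proof of Theorem~\ref{th:criterion}}\label{app:criterion}

Fix a thin relevance system $U$ and a weakly unanimous, $U$-local rule $F$. By Proposition~\ref{prop:reduction}, we may regard $F$ as a map from profiles of valid ballots to valid ballots.
Thinness is used in the following form: $L,M\ge6$, and a union of $k$ sets of the form $U(w)$, $U^2(w)$ or $U^3(w)$ covers at most a fraction $k/6$ of any row or column.

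For a ballot $x$, write $\dec{x}_w=(y_w(x),t_w(x))$ for its \emph{decoded entry} at $w$. Two ballots agree on a row if and only if their decoded entries agree on that row.
In this appendix, a profile may consist of arbitrary ballots, and it is \emph{valid} if they all are.
Let $\dis(f)$ be the set of worlds at which the ballots of $f$ are not all equal.
If several ballots agree outside $E$, a \emph{common change outside $E$} overwrites some entries outside $E$ in the same way in all of them. By \eqref{eq:key}, it preserves the differences between their keys.

\subsection{Extension and testing}

\begin{lemma}\label{lem:ext}
The rule $F$ extends to all profiles so that the following hold.
\begin{enumerate}[label=(\roman*)]
\item The entry of $F(f)$ at $w$ depends only on the entries of $f$ in $U(w)$.
\item If $w\notin U(\dis(f))$, then this entry is the common entry of the ballots of $f$ at $w$.
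\item If $E\supseteq U^2(\dis(f))$, then a common change of $f$ outside $E$ causes the same change in $F(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
To define the entry at $w$, repair every column of every ballot outside $U(w)$ and apply $F$. By locality, the result depends only on $f$ in $U(w)$. This gives (i).
If $w\notin U(\dis(f))$, then the ballots agree on $U(w)$, since $U$ is symmetric. They can all be replaced by one valid ballot without changing them there, so Weak Unanimity gives (ii).
For (iii), apply (i) at the worlds of $U(\dis(f))$ and (ii) at all other worlds.
\end{proof}

The next lemma says that any fixed edit of a ballot can be exposed by a change elsewhere.

\begin{lemma}\label{lem:test}
Let the ballots $x,x^*$ agree outside a set $E$ that contains no whole row. Let $w,z$ be distinct worlds of a column $c$, with $\dec{x}_w\ne\dec{x^*}_w$ and $z\notin E$. Then there is a common change outside $E$, confined to the rows of $w$ and $z$, after which $Q_c(x)=0$ and $Q_c(x^*)\ne0$.
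\end{lemma}

\begin{proof}
Write $\dec{x}_v=(y_v,t_v)$ and $\dec{x^*}_v=(y_v+e_v,t^*_v)$. Common changes preserve each $e_v$, and
\begin{equation}\label{eq:diff}
Q_c(x)+Q_c(x^*)=\sum_{v\in c}\bigl(\pi_{y_v}(t_v)+\pi_{y_v+e_v}(t^*_v)\bigr).
\end{equation}
By Lemma~\ref{lem:keys}(a), we can rekey the row of $z$ outside $E$ so that $\pi_{y_z}=\pi_{y_z+e_z}=\id$. The term of $z$ then vanishes, whatever the common value of $t_z$ and $t^*_z$ is.
Rekeying the row of $w$ affects only the term of $w$. Since $(0,t_w)\ne(e_w,t^*_w)$, Lemma~\ref{lem:keys}(b) shows that this term is not constant in $y_w$. So we can make \eqref{eq:diff} nonzero.
Finally, choose the common $t$-entry at $z$ so that $Q_c(x)=0$.
\end{proof}

\subsection{One disputed entry}

For a ballot $x$, distinct worlds $u_l$ and vectors $\alpha_l\in T^N$, let $x[u_1\gets\alpha_1,\dots,u_k\gets\alpha_k]$ be the profile in which individual $i$ submits $x$ with each $t_{u_l}$ replaced by $\alpha_l(i)$.
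Call $u,u'$ \emph{separated} if $u'\notin U^2(u)$, that is, if $U(u)\cap U(u')=\varnothing$. We use two observations.
\begin{enumerate}[label=(O\arabic*)]
\item Let the $u_l$ be pairwise separated. Then $F(x[u_1\gets\alpha_1,\dots,u_k\gets\alpha_k])$ agrees with $F(x[u_l\gets\alpha_l])$ on $U(u_l)$, and with $x$ outside these sets. This follows from Lemma~\ref{lem:ext}, since no $U(w)$ contains two of the $u_l$.
\item Let $u\ne u'$ lie in one column, with $\dec{x}_u=\dec{x}_{u'}$. If $x$ is valid, so is $x[u\gets\alpha,u'\gets\alpha]$. Indeed, the two checksum terms cancel in $x$ and in every ballot of this profile.
\end{enumerate}

\begin{prop}\label{prop:one}
For each column $c$ there is an individual $i_c$ such that, for every ballot $x$, every $u\in c$ and every $\alpha\in T^N$, the outcome $F(x[u\gets\alpha])$ is the ballot of $i_c$.
\end{prop}

\begin{proof}
Put $x^*=F(x[u\gets\alpha])$. It agrees with $x$ outside $U(u)$. By Lemma~\ref{lem:ext}(iii), changing $x$ outside $U^2(u)$ changes $x^*$ in the same way.

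\emph{Step 1: $x^*$ agrees with $x$ outside the row of $u$.}
Suppose they differ at a world $v$ in another row. Then $v\in U(u)$.
Choose $u'\in c$ separated from $u$ and not in the row of $v$.
By rekeying the row of $u'$ outside $U^2(u)$ and changing $t_{u'}$, we may assume $\dec{x}_{u'}=\dec{x}_u$. Put
\begin{equation}\label{eq:twin}
f=x[u\gets\alpha,\,u'\gets\alpha],\qquad E=U^2(u)\cup U^2(u').
\end{equation}
By (O1), $F(f)$ agrees with $x$ outside $E$ and differs from it at $v$. So $\dec{F(f)}_w\ne\dec{x}_w$ for some $w$ in the row of $v$. Let $c'$ be the column of $w$.
At least $2M/3\ge4$ worlds of $c'$ lie outside $E$. Choose one of them, $z$, outside the rows of $u$, $u'$ and $v$.

Apply Lemma~\ref{lem:test} to $x$ and $F(f)$. Then repair $x$ outside $E$ in every column other than $c'$. Make the same changes in $f$.
The decoded entries of $x$ at $u$ and $u'$ have not changed, so $f$ is now valid by (O2). But $Q_{c'}(F(f))\ne0$ by Lemma~\ref{lem:ext}(iii), a contradiction.

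\emph{Step 2: $\dec{x^*}_w=\dec{x}_w$ for every $w\ne u$.}
Suppose this fails at $w$. By Step~1, $w$ lies in the row of $u$, and hence in a column $c'\ne c$.
Choose a row whose worlds $u'\in c$ and $w'\in c'$ both lie outside $U^2(u)$. At most $M/3$ rows are excluded.
By changing $x$ in this row outside $U^2(u)$, we may assume
\[
\dec{x}_{u'}=\dec{x}_u,\qquad t_{w'}(x)\notin\{t_w(x),\,t_w(x^*)\}.
\]
Define $f$ and $E$ by \eqref{eq:twin}. By (O1) and Step~1, applied to both $u$ and $u'$, the ballot $F(f)$ agrees with $x^*$ on the row of $u$, and with $x$ outside the rows of $u$ and $u'$. Denote the pairs
\[
\dec{x}_w,\quad\dec{F(f)}_w,\quad\dec{x}_{w'},\quad\dec{F(f)}_{w'}
\]
by $(e_1,\tau_1),\dots,(e_4,\tau_4)$. The first three are distinct.

The set $E$ covers at most a third of each of the two rows, so some column avoids $E$ in both.
Let $\eta\in K$ be arbitrary. Add one and the same element to the two $s$-entries of that column in these rows, chosen so that the keys at $w$ and $w'$ both increase by $\eta$. The keys of $x$ at $u$ and $u'$ remain equal.
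Next repair every column of $x$ outside $E$ and outside the two rows. Make the same changes in $f$.

Now $f$ is valid by (O2), so $Q_{c'}(F(f))=0=Q_{c'}(x)$. By Lemma~\ref{lem:ext}(iii), these two checksums have the same terms except possibly at $w$ and $w'$. Adding them gives
\[
\sum_{l=1}^4\pi_{\eta+e_l}(\tau_l)=0\qquad\text{for every }\eta\in K.
\]
Either the four pairs are distinct, or the fourth cancels one of the others and two distinct pairs remain. Both cases contradict Lemma~\ref{lem:keys}(b).

\emph{Step 3: $x^*$ is the ballot of one individual.}
Fix $x$ and three pairwise separated worlds $u_1,u_2,u_3\in c$.
By Step~2, the decoded entries of $F(x[u_l\gets\alpha])$ are those of $x$, except at $u_l$. Write the decoded entry there as $(y_{u_l}(x)+e_l(\alpha),\,g_l(\alpha))$.
If $\alpha$ is constant, then Lemma~\ref{lem:ext}(ii) shows that $e_l(\alpha)=0$ and that $g_l(\alpha)$ is this constant.
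Let permutations of $T$ act on $T^N$ coordinatewise. We claim that, for all $y_1,y_2,y_3\in K$ and $\alpha_1,\alpha_2,\alpha_3\in T^N$,
\begin{equation}\label{eq:cauchy}
\sum_{l=1}^3\pi_{y_l}(\alpha_l)=0\quad\Longrightarrow\quad\sum_{l=1}^3\pi_{y_l+e_l(\alpha_l)}\bigl(g_l(\alpha_l)\bigr)=0 .
\end{equation}
The set $E=\bigcup_l U^2(u_l)$ covers at most half of each row and column, and changing $x$ outside $E$ preserves the functions $e_l$ and $g_l$.
Use such a change to make the key at $u_l$ equal to $y_l$ for each $l$, to make the remaining terms of $Q_c$ sum to zero, and to repair the other columns.
The hypothesis of \eqref{eq:cauchy} then says that $x[u_1\gets\alpha_1,u_2\gets\alpha_2,u_3\gets\alpha_3]$ is valid.
By (O1) and the linearity of \eqref{eq:key}, the outcome has decoded entry $(y_l+e_l(\alpha_l),g_l(\alpha_l))$ at $u_l$, and the decoded entries of $x$ elsewhere. Its checksum on $c$ vanishes, which proves the claim.

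Take $(\alpha_1,\alpha_2,\alpha_3)=(\alpha,\alpha,0)$ and fix $y_2,y_3\notin H$. By \eqref{eq:cauchy}, the value $\pi_{y_1+e_1(\alpha)}(g_1(\alpha))$ is the same for all $y_1$ with $\pi_{y_1}=\id$.
If $e_1(\alpha)\ne0$, Lemma~\ref{lem:keys}(a) lets $\pi_{y_1+e_1(\alpha)}$ be the identity or any transposition, a contradiction. So $e_1=0$, and by symmetry $e_2=e_3=0$.

Taking all $y_l\notin H$ gives $g_1(\alpha)+g_2(\alpha')=g_3(\alpha+\alpha')$. Setting $\alpha$ or $\alpha'$ to $0$ shows that $g_1=g_2=g_3$. This common function $g$ is therefore additive.
For a transposition $\theta$, take $\pi_{y_1}=\theta$, $y_2,y_3\notin H$ and $(\alpha_1,\alpha_2,\alpha_3)=(\alpha,\theta(\alpha),0)$. We obtain
\begin{equation}\label{eq:equiv}
g(\theta(\alpha))=\theta(g(\alpha)).
\end{equation}
Consequently, if $\alpha$ takes at most three values, then $g(\alpha)$ is one of them. Otherwise, exchanging $g(\alpha)$ with another unused value would fix $\alpha$ and move $g(\alpha)$.

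Let $\tau\mathbf 1_i$ be the vector with $\tau$ in coordinate $i$ and $0$ elsewhere. Then $g(\tau\mathbf 1_i)\in\{0,\tau\}$.
Fix $\tau\ne0$. Since $\sum_i g(\tau\mathbf 1_i)=\tau$, some individual $i_0$ has $g(\tau\mathbf 1_{i_0})=\tau$. By \eqref{eq:equiv}, this then holds for every $\tau$.
Suppose $g(\tau'\mathbf 1_i)=\tau'\ne0$ for some $i\ne i_0$. For $\tau\notin\{0,\tau'\}$ we get
\[
g(\tau\mathbf 1_{i_0}+\tau'\mathbf 1_i)=\tau+\tau'\notin\{0,\tau,\tau'\},
\]
which is impossible. By additivity, $g(\alpha)=\alpha(i_0)$ for all $\alpha$. So $F(x[u_l\gets\alpha])$ is the ballot of $i_0$ for $l=1,2,3$ and all $\alpha$.

\emph{Step 4: this individual depends only on $c$.}
Any two worlds of $c$ are both separated from some third world of $c$. In particular, every world of $c$, and every separated pair in $c$, extends to a pairwise separated triple.
So Step~3 assigns to each $u\in c$ an individual $i(u,x)$, and separated worlds receive the same one. Passing through a third world shows that $i(u,x)$ does not depend on $u$.
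If $x$ is changed at one world $v$, choose $u\in c\setminus U^2(v)$. Then $i(u,x)$ is unchanged, by Lemma~\ref{lem:ext}(iii). Hence it does not depend on $x$ either.
\end{proof}

\subsection{Arbitrary disagreement}

For a profile $f$ and a world $v$, let $f^v$ be obtained by replacing, in every ballot, the entries outside $U(v)$ by those of $f(1)$. Then $\dis(f^v)=\dis(f)\cap U(v)$, and $F(f^v)$ agrees with $F(f)$ at $v$.

\begin{prop}\label{prop:many}
If $\dis(f)\subseteq U(w_0)$ for some $w_0$, then $\dec{F(f)}_w=\dec{f(i_c)}_w$ for every column $c$ and every $w\in c$.
\end{prop}

\begin{proof}
Define the \emph{rank} of $f$ to be $|\dis(f)|$ if all its ballots have the same $s$-entries, and $|W|+1$ otherwise. We use induction on the rank. Rank $0$ is covered by Lemma~\ref{lem:ext}(ii), and rank $1$ by Proposition~\ref{prop:one}.

Let $f$ have rank $k\ge2$, and suppose the conclusion fails at $w\in c$. Put $S=\dis(f)$ and $E=U^3(w_0)\supseteq U^2(S)$.
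The ballots $f(i_c)$ and $F(f)$ agree outside $E$. By Lemmas~\ref{lem:test} and~\ref{lem:ext}(iii), after a common change outside $E$ we have
\begin{equation}\label{eq:bad}
Q_c(f(i_c))=0,\qquad Q_c(F(f))\ne0 .
\end{equation}
This change preserves $S$ and the rank.

Choose a column $c_1$ that meets $S$, and a world $z_{c_1}\in c_1\setminus E$. In every other column $c'$, choose a world $z_{c'}\notin E\cup U^2(z_{c_1})$.
Let every individual repair each column $c'$ of her own ballot at $z_{c'}$. The resulting profile $f'$ is valid. We compare $F(f')$ with $F(f)$ at each world $v$.

If $v\in U(S)$, then $U(v)\subseteq E$, so the two outcomes agree at $v$.

Let $v\notin U(S)$. Then $F(f)$ has at $v$ the common entry of the ballots of $f$. Within $U(v)$, the ballots of $f'$ differ only in $t$-entries at the worlds $z_{c'}$.
We claim that $(f')^v$ has rank less than $k$. This is clear if $k=|W|+1$.
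Otherwise all ballots of $f$ have the same keys, so all individuals make the same repair in any column that misses $S$. Disagreement can thus arise only at the worlds $z_{c'}$ with $c'$ meeting $S$. There are at most $k$ of these, and $z_{c_1}$ is one of them. If $U(v)$ contains $z_{c_1}$, it contains none of the others. Hence the rank is at most $\max(1,k-1)<k$.

Apply the induction hypothesis to $(f')^v$. All its ballots have the same keys, so the outcome has these keys too. It follows that $F(f')$ has at $v$ the common $s$-entry, and the $t$-entry of $f'(i_{c'})$, where $c'$ is the column of $v$.
By \eqref{eq:bad}, the repair made by $i_c$ in column $c$ changed nothing.

Combining the two cases, $F(f')$ and $F(f)$ have the same $s$-entries everywhere and the same $t$-entries on $c$. So $Q_c(F(f'))=Q_c(F(f))\ne0$, although $f'$ is valid. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:criterion}]
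We first show that all $i_c$ coincide. Let $c$ and $c'$ be the columns of $w$ and $w+a$, and suppose $i_c\ne i_{c'}$.
Choose $w_0\notin U(w)$ in the row of $w$. Take a profile $f$ whose ballots differ only in $s_{w_0}$, and in which $f(i_c)$ and $f(i_{c'})$ do differ there.
By Lemma~\ref{lem:ext}(ii) and Proposition~\ref{prop:many}, respectively,
\[
s_w(F(f))=y_w(f(i_c))+y_{w+a}(f(i_c)),\qquad
s_w(F(f))=y_w(f(i_c))+y_{w+a}(f(i_{c'})).
\]
So $f(i_c)$ and $f(i_{c'})$ have the same key at $w+a$, which contradicts \eqref{eq:key}.
Hence all $i_c$ equal one individual $i_0$.

Now let $f$ be any profile and $v$ any world. By Proposition~\ref{prop:many}, the ballots $F(f^v)$ and $f^v(i_0)$ have the same decoded entries everywhere, so they are equal. Therefore $F(f)$ agrees with $f(i_0)$ at $v$. As $v$ was arbitrary, $F(f)=f(i_0)$.
\end{proof}

\section{Proofs omitted from Sections~\ref{sec:frames} and~\ref{sec:escape}}\label{app:omitted}

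\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Suppose no two steps have the stated property. Then each pair $l<l'$ satisfies a relation $ja_l+ka_{l'}=0$ with $(j,k)\ne(0,0)$ and $|j|,|k|<g$.
Let $\Lambda\subseteq\Z^m$ be generated by one such relation for each pair. Given $m$ and $g$, there are only finitely many possible $\Lambda$. So it suffices to bound the treewidth in terms of $\Lambda$.

Any two standard generators are linearly dependent in $(\Z^m/\Lambda)\otimes\mathbb Q$. Hence $\Z^m/\Lambda$ is finite, or isomorphic to $\Z\times G_0$ with $G_0$ finite.
The group $W$ is a quotient of it, with the standard generators mapping to the steps. In the finite case, $|W|$ is bounded.

In the other case, fix an isomorphism, and let $D\ge1$ bound the absolute values of the $\Z$-coordinates of the generators.
Dividing $W$ by the image of $G_0$ gives a homomorphism $W\to\Z/r'\Z$, under which the generator of $\Z$ corresponds to $1$. Its fibres have at most $|G_0|$ elements, and adjacent worlds have images at cyclic distance at most $D$.
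List $\Z/r'\Z$ as $0,1,-1,2,-2,\dots$. Images of adjacent worlds are at most $2D$ apart in this list.
The preimages of its blocks of $\min(2D+1,r')$ consecutive entries form a path decomposition, with bags of size at most $(2D+1)|G_0|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Root the decomposition at a new node with an empty bag. For a node $\nu$ with bag $B_\nu$, let $V_\nu$ be the set of vertices that occur in the subtree at $\nu$ but not in $B_\nu$. All neighbours of $V_\nu$ lie in $V_\nu\cup B_\nu$.
Choose a deepest node $\nu$ such that $G[V_\nu]$ has a component $S$ with at least $\mu$ vertices. Such a node exists, since the root qualifies. The neighbours of $S$ outside $S$ lie in $B_\nu$, so there are at most $\kappa$ of them.

Each vertex of $V_\nu$ occurs in the subtree of exactly one child of $\nu$, and adjacent vertices share a bag. Since $S$ is connected, $S\subseteq V_{\nu'}\cup B_{\nu'}$ for a single child $\nu'$.
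By the choice of $\nu$, every component of $G[S\setminus B_{\nu'}]$ has fewer than $\mu$ vertices. None of them is all of $S$, so each has a neighbour in $S\cap B_{\nu'}$. There are thus at most $\kappa D$ of them, and $|S|\le\kappa+\kappa D\mu$.
\end{proof}

\end{document}
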